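# Limits of Action Pruning in Zero-Sum Game Abstraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to abstract a game is to delete actions and solve what remains. Two-agent zero-sum games always have near-optimal strategies with logarithmic support, so one might expect a well-chosen small subgame to yield a good solution. We show that this is false when the subgame keeps the true payoffs and both agents play its equilibrium. We construct an $n\times n$ zero-sum game with $O(\log n)$-bit payoffs in $[-1,1]$ in which, once either agent has lost two or more actions, every equilibrium of the remaining game has total regret above $1/25$ in the original. This also holds for equilibria computed to a suitable inverse-polynomial accuracy. For exact subgame perfect equilibria of $k$-step zero-sum stochastic games with total payoff in $[-1,1]$, we find the threshold. Some pruning with $O(k^2\epsilon^{-2}\log n)$ actions per agent and state always has an equilibrium with total regret at most $1+\epsilon$. Total regret $1-\epsilon$ can require keeping $n-1$ actions per agent at all but $O(\epsilon^{-3})$ levels.

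**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Economics, Theory

**Keywords:** Game abstraction, action abstraction, zero-sum games, stochastic games, lower bounds

## 1. INTRODUCTION

Large games are commonly solved by building a smaller game, computing its equilibrium, and playing that equilibrium in the original. Sandholm and Singh [11] gave the first lossy abstraction algorithms that bound the resulting regret. Their algorithms group similar actions and keep one prototype from each group, with its original payoffs. Their guarantee covers every way of lifting the abstract equilibrium, including playing the prototypes themselves. We call this kind of action abstraction *pruning*.

Those algorithms delete an action only if a retained action is nearly a copy of it. There are at least two reasons to hope that much more could be deleted.

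(i) Sandholm and Singh expect the actual regret to be typically far below their bound, so a finer analysis might justify much smaller abstractions.

(ii) Althöfer [1] and Lipton and Young [8] proved that every $n\times n$ zero-sum game with bounded payoffs has $\epsilon$-optimal strategies on $O(\epsilon^{-2}\log n)$ actions. Thus a very small pruning always *contains* a good solution.

Later work extended regret bounds to extensive-form games [6, 7] and to value-based state abstraction in zero-sum Markov games [4]. On the negative side, refining an abstraction can make its equilibrium worse [13, 11], and the equilibrium of a pruned game need not be its least exploitable profile [5, 9]. The double oracle algorithm [10], which grows a pruning by adding best responses, can need exponentially many iterations in succinctly represented games [14].

These negative results concern particular prunings or particular rules for choosing them. They leave open whether a small pruning with a good equilibrium always *exists*. To our knowledge, the best lower bound that applies to all prunings of a zero-sum matrix game at constant accuracy is the $\Omega(\log n)$ bound on support size [1]. By (ii), no argument about support size can give more.

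In this paper we raise that bound to $n-1$. The result applies to every equilibrium of every pruning. So, in the worst case, no error measure, selection algorithm, or tie-breaking rule can make pruning both useful and accurate. We then show that a constant number of steps makes the failure nearly total: in an almost fair zero-sum stochastic game, one of the two abstract strategies loses to a best response with probability close to 1. This is tight, because a pruning of logarithmic size can always protect either one of the agents.

The lower bounds require both strategies to come from one accurately solved subgame with the true payoffs. In one-step games, logarithmic size suffices if each agent has its own subgame or if the retained payoffs may be changed by $\epsilon$. The latter fact confirms, with regret as the criterion, the suggestion in [11] that going beyond removal may give smaller abstractions.

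Section 2 gives a general-sum example and explains why it fails for zero-sum games. Section 3 sets up the framework and the construction, and Section 4 proves the main structural fact. Section 5 derives the lower bounds, Section 6 gives the upper bounds, and Section 7 concludes.

## 2. EXAMPLE OF A GAME THAT CANNOT BE PRUNED

Without the zero-sum requirement, a long cycle is enough. Cycles are a familiar tool for studying supports in win-lose games [2].

EXAMPLE 1. *Place $2n$ actions on a directed cycle, owned alternately by the two agents. Fix $0<\delta<1/(n+2)$ and give the actions distinct bonuses in $[0,\delta]$. An agent receives the bonus of its action, plus $1-\delta$ if the opponent played the preceding action.*

*Delete at least one action and take any equilibrium. The actions in its support form disjoint maximal paths. The first action of a path earns exactly its bonus. Hence its owner has equilibrium payoff at most $\delta$, and owns no other first action. The opponent then puts probability at most $\delta/(1-\delta)$ on each action that is not last in its path.*

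*If there is one path, the opponent plays its last action with probability at least $1-n\delta/(1-\delta)$. If there are two, the reasoning applies to both agents, so each owns exactly one last action and the same bound holds. Deviating to the successor of that action gains at least $1-(n+2)\delta$.*

Now make the cycle zero-sum, so that each action wins 1 from its predecessor. Keep $K$ well-separated pairs in which Agent 1's action beats Agent 2's. The pruned game is an identity matrix. Its unique equilibrium is uniform and has total regret only $2/K$, and sufficiently small bonuses barely change this. A zero-sum lower bound must rule out such prunings, which force both agents to spread their probability.

## 3. FRAMEWORK

From here on, games have two agents and are zero-sum. Agent 1 chooses rows and maximizes. Agent 2 chooses columns and minimizes. For a matrix $A$, we write $A(x,y)$ for the expected payoff under mixed actions $x$ and $y$.

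### 3.1 Prunings and total regret

As in [11], a stochastic game is a layered acyclic graph whose levels are counted from the end, and a strategy maps states to mixed actions. A $k$-step game has $k$ levels of decisions. An early ending is represented by states without choices. We assume that Agent 1's total reward along any play from any state lies in $[-1,1]$.

DEFINITION 1. *(Pruning) A pruning keeps a nonempty subset of each agent's actions at each state. States, rewards, and transitions are unchanged. A strategy of the pruned game is played as it stands in the original game.*

Given a strategy profile, let $u$ be the payoff that Agent 1's strategy guarantees from the start state. Let $U$ be the most that Agent 1 can obtain against Agent 2's strategy. The *gap* $U-u$ is the sum of the two agents' regrets. The value of the game lies in $[u,U]$. Unless we say otherwise, the gap is measured in the original game.

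### 3.2 The payoff matrix

The parameters are integers $2\le L\le N$, a number $\lambda\in(0,1/4]$, and a small $\delta>0$. Each agent has $n=N+2$ actions. The rows are $0,\dots,N$ and a *check* $c$. The columns are *tests* $0,\dots,N$ and a *pass* $p$.

Define costs $\ell_i=(N-i)\delta^6$ for $i<N$, and $\ell_N=\delta^3$. For rows $0\le i\le N$, let

$$
B(i,j)=\begin{cases}
\mathbf 1[i=j]-\lambda\,\mathbf 1[i\ne j] & j\in\{0,1\},\\
\mathbf 1[i=j]-\lambda\,\mathbf 1[i=j-1] & 2\le j\le L,\\
\tfrac12\big(\mathbf 1[i=j]-\mathbf 1[i=j-1]-j\delta\big) & L<j\le N,\\
-\ell_i & j=p.
\end{cases}
$$

Finally, let $B(c,p)=-1$, and let $B(c,j)=1$ for every test $j$.

The tests form a chain of demands. Test 1 demands probability on row 1, and each later test demands probability on its own row according to the probability on the previous row. A pruning has to cut this chain somewhere.

- If the retained piece ends with a row, Agent 1 moves all spare probability to the cheapest such row. The next test, which was deleted, punishes this.
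- If it ends with a test, the demands cannot all be met. Agent 2 collects the resulting margin, however small, by concentrating on a final test. The next row, which was deleted, punishes this.

Row 0 and the pass are neutral options that prevent the spreading seen in Section 2. Test 0 and the check punish their deletion. The tests beyond $L$ serve only to keep the payoffs short, and the reader may take $L=N$ on a first reading.

### 3.3 Rescaled losses

For multi-step games we need to vary the weight of the losses. Write $B=B^+-B^-$ for the entrywise positive and negative parts. For $r>0$, put

$$M=B^+-rB^-,\qquad a=r\lambda .$$

We assume that

$$a\le\tfrac14,\qquad a^L\ge\delta^2,\qquad\text{and if }L<N\text{, then } r=1,\ \lambda=\tfrac14,\ a^L=\delta^2. \tag{1}$$

In Sections 4 and 5, $O(\cdot)$ applied to an expression in $\delta$ hides a factor bounded by a fixed polynomial in $N$ and $r+1/r$. We call $\delta$ *small* if it is below the reciprocal of a sufficiently large fixed polynomial of this kind.

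For every mixed row $x$ and every test $j$,

$$M(x,j)=\kappa_j\big(x_j-a_jx_{j-1}-b_j(1-x_c)\big)+x_c,\qquad M(x,p)=-r(x_c+\ell\cdot x), \tag{2}$$

where

$$(\kappa_j,a_j,b_j)=\begin{cases}(1+a,\ 0,\ a/(1+a)) & j\in\{0,1\},\\ (1,\ a,\ 0) & 2\le j\le L,\\ (1/2,\ 1,\ j\delta) & j>L.\end{cases}$$

## 4. EVERY CUT IN THE CHAIN DISTORTS THE EQUILIBRIUM

Let $I$ and $J$ be the retained rows and columns. Call the pruning *incomplete* if it deletes an action other than row $c$ and test 0. Any pruning that leaves an agent with at most $n-2$ actions is incomplete.

PROPOSITION 1. *Assume (1) and let $\delta$ be small. Let $(I,J)$ be incomplete, and let $(x,y)$ have gap at most $\delta^7$ in the pruned game $M[I,J]$. Then at least one of the following holds.*

*(a) $y_p=0$.*

*(b) $x_0\le\delta$.*

*(c) Some $i<N$ has $x_i\ge1/2$ and $x_{i+1}+x_c=O(\delta)$.*

*(d) A most likely test $j$ has $y_j\ge \frac{r}{3(1+r)}$. Moreover $y_0=O(\delta)$, and $y_{j+1}=O(\delta)$ if $L<j<N$.*

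PROOF. Suppose that (a) and (b) fail, so $p\in J$ and $0\in I$. Let $v$ be the value of $M[I,J]$. Then

$$M(i,y)\le v+\delta^7\quad(i\in I),\qquad M(x,j)\ge v-\delta^7\quad(j\in J). \tag{3}$$

Also $x_0\big(\max_{i\in I}M(i,y)-M(0,y)\big)\le\delta^7$. Since $x_0>\delta$,

$$M(i,y)\le M(0,y)+\delta^6\quad(i\in I). \tag{4}$$

Some entry of the list

$$\text{test }1,\ \text{row }1,\ \text{test }2,\ \text{row }2,\ \dots,\ \text{test }N,\ \text{row }N$$

has been deleted. Say that the chain is *blocked* if the first deleted entry is a row $D\le L$. Call a retained test $j>L$ *dangling* if row $j$ has been deleted.

**Case 1: The chain is not blocked and no test dangles.** We prove (c).

The first deleted entry is a test. Hence some $f<N$ has row $f$ retained and test $f+1$ deleted. Take the largest such $f$.

For $0\le j\le N$, define the required mass $m_j=a_jm_{j-1}+b_j$ if test $j$ is retained, and $m_j=0$ otherwise. For $1\le j\le L$, we have $m_j>0$ only if tests $1,\dots,j$ are all retained. The case assumption therefore implies that $m$ is supported on $I$.

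If $L=N$, then $m_N=0$. If $L<N$, then $m_j=O(\delta)$ for $j\ge L$ by (1). In both situations,

$$m_N=O(\delta),\qquad \sum_j m_j\le \frac{a}{1+a}+\frac{a}{1-a^2}+O(\delta)\le\frac7{15}+O(\delta).$$

Let $\xi$ be $m$ with all remaining probability added to row $f$. By (2), $\xi$ earns at least 0 against every retained test. Thus $v\ge-r\,\ell\cdot\xi$, and $\ell\cdot\xi=O(\delta^4)$. Applying (3) to the pass gives

$$x_c+\ell\cdot x\le\ell\cdot\xi+O(\delta^7). \tag{5}$$

In particular, $x_c=O(\delta^4)$. Put $e_j=x_j-m_j$. Applying (2) and (3) to each retained test $j$ gives

$$e_j\ge a_je_{j-1}-O(\delta^4). \tag{6}$$

If test $j$ is deleted, then $e_j=x_j\ge0$. Since $0\le a_j\le1$, forward induction gives $e_j\ge-O(\delta^4)$ for all $j$. The probability added to row $f$ in $\xi$ equals $x_c+\sum_je_j$, so (5) implies

$$\sum_{i=0}^N(\ell_i-\ell_f)e_i\le O(\delta^7). \tag{7}$$

We now show that $e_i\le O(\delta)$ for every $i\ne f$.

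*Row $N$.* The terms of (7) with $i<N$ have absolute value $O(\delta^6)$, and $\ell_N-\ell_f\ge\delta^3/2$. Hence $e_N\le O(\delta^3)$.

*Rows $f<i<N$.* If row $i$ is deleted, then $e_i=0$. Otherwise test $i+1$ is retained, by the choice of $f$, and (6) gives $e_i\le(e_{i+1}+O(\delta^4))/a_{i+1}$. Any product of these factors $1/a_{i+1}$ is at most $a^{-L}\le\delta^{-2}$. Backward induction gives $e_i\le O(\delta)$.

*Rows $i<f$.* By the bounds so far, every term of (7) is at least $-O(\delta^7)$. So every term is also at most $O(\delta^7)$. Since $\ell_i-\ell_f\ge\delta^6$, we get $e_i\le O(\delta)$.

It follows that $x_f\ge e_f\ge 8/15-O(\delta)\ge1/2$. Since $m_{f+1}=0$, we also have $x_{f+1}=O(\delta)$. This proves (c).

**Case 2: The chain is blocked or some test dangles.** We prove (d). If a test dangles, let $d$ be the largest one. Otherwise put $d=L$.

*Step 1: Solving a truncated chain.* For any $1\le D\le L$, let $\zeta^D$ be the distribution on tests $1,\dots,D$ whose weights are proportional to $a^{D-1}/(1+a)$ on test 1 and to $a^{D-j}$ on test $j\ge2$. Direct substitution shows that every row other than $D$ and $c$ earns exactly $-g_D$ against $\zeta^D$, where

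$$g_D=a\,\zeta^D_1\in[a^D/2,\ a^D].$$

Define $\xi^D$ on rows $0,\dots,D$ by $\xi^D_D=0$, by $\xi^D_{j-1}=(\xi^D_j+g_D)/a$ for $j=D,\dots,2$, and by $\xi^D_0=1-\sum_{j\ge1}\xi^D_j$. It earns $-g_D$ against tests $2,\dots,D$. It also earns $-g_D$ against $\zeta^D$, and hence against test 1.

Therefore $\xi^D_1\le a/(1+a)$, and $0\le \xi^D_j\le a\,\xi^D_{j-1}$ for $j\ge2$. So $\xi^D$ is a distribution with $\xi^D_0\ge11/15$, and it earns at least $2/3$ against test 0.

*Step 2: A strategy for Agent 2.* Let $H$ contain tests $1,\dots,D$ if the chain is blocked at row $D$, and test $d$ if some test dangles. Let $g$ be the larger of $g_D$ and $d\delta/2$, counting only those that apply. Then $\delta^2/2\le g\le1/4$. Either $\zeta^D$ or test $d$ holds every retained row other than $c$ to at most $-g$.

Let Agent 2 play that option with probability $\theta$ and pass otherwise. Take $\theta=1$ if $c\notin I$. Take $\theta=r/(1+r+g)$ if $c\in I$, so that row $c$ earns $\theta-r(1-\theta)=-g\theta$. In both situations,

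$$v\le-g\theta,\qquad \theta\ge\frac45\cdot\frac r{1+r}.$$

Put $Y=1-y_p$. Then $Y\le\theta+\delta^7$. This is trivial if $c\notin I$, and otherwise it follows from (3) for row $c$.

*Step 3: A strategy for Agent 1.* We construct $\xi$, supported on $I$, that earns at least $-g$ against the tests in $H$ and at least $-g+\delta^2/2$ against all other retained tests. Start with one of the following.

- If the chain is blocked at row $D$, take $\xi^D$. It earns $-g_D$ against tests $1,\dots,D$ and 0 against tests $D+1,\dots,L$.
- If the first deleted entry is a test $D\le L$, put $a^j/(1+a)$ on each row $1\le j<D$ and the rest on row 0. This earns 0 against all retained tests among $1,\dots,L$.
- Otherwise take $\xi^L$. Here some test dangles, so $g\ge\delta$, while $\xi^L$ earns $-g_L\ge-\delta^2$ against tests $1,\dots,L$.

In each case the distribution is supported on retained rows below $L$, and it earns at least $2/3$ against test 0.

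Now move probability $j^2\delta$ from row 0 to each retained row $j>d$. The payoffs against tests $1,\dots,L$ do not change, and the payoff against test 0 stays positive. Each retained test $j>d$ has its own row retained, so the payoff against it is nonnegative. Against a test $L<j\le d$, the payoff is $-j\delta/2\ge-g+(d-j)\delta/2$. Thus $\xi$ has the required properties.

*Step 4: Concentration.* Let $Y'$ be the probability that $y$ assigns to tests outside $H$. Steps 2 and 3, together with (3), give

$$-gY+\tfrac12\delta^2Y'-r\delta^3\ \le\ M(\xi,y)\ \le\ -g\theta+\delta^7 .$$

That is, $g(\theta-Y)+\frac12\delta^2Y'\le O(\delta^3)$. Since $\theta-Y\ge-\delta^7$ and $g\ge\delta^2/2$,

$$Y'=O(\delta),\qquad \sum_{j\in H}y_j\ge\theta-O(\delta). \tag{8}$$

In particular, $y_0=O(\delta)$. If the chain is blocked at row $D$, then for $1\le j<D$,

$$M(j,y)-M(0,y)\ge y_j-ay_{j+1}-(1+a)y_0 .$$

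By (4), $y_j\le ay_{j+1}+O(\delta)$. Summing gives $\sum_{j=1}^Dy_j\le\frac43y_D+O(\delta)$.

Let $h$ be the largest probability of any test. Whether or not the chain is blocked, (8) now yields $\frac43h+h\ge\theta-O(\delta)$. Hence

$$h\ge\frac{12}{35}\cdot\frac r{1+r}-O(\delta)\ge\frac r{3(1+r)}.$$

By (8), a test $j$ with probability $h$ lies in $H$. If $j>L$, then $j=d$, and test $j+1$ lies outside $H$. This proves (d). □

## 5. EQUILIBRIA OF PRUNED GAMES HAVE LARGE REGRET IN THE ORIGINAL GAME

Each alternative of Proposition 1 gives one of the agents a profitable deviation.

THEOREM 1. *There is a constant $C$ such that, for every $n\ge4$, some $n\times n$ zero-sum game with $O(\log n)$-bit payoffs in $[-1,1]$ has the following property. If a pruning leaves either agent with at most $n-2$ actions, then every profile with gap at most $n^{-C}$ in the pruned game has gap greater than $1/25$ in the original game.*

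PROOF. Take $N=n-2$, $r=1$, and $\lambda=1/4$, so that $M=B$. Let $\delta=n^{-\Theta(1)}$ be a small power of two, and let $L=\min\{N,\log_2(1/\delta)\}$. Then (1) holds. Choose $C$ so that $n^{-C}\le\delta^7$.

The pass holds Agent 1 to at most 0. Conversely, take the vector $m$ from Case 1 with all tests retained, and put the remaining probability on row 0. This earns at least $-\delta^3$ against every column. So the value of $B$ lies in $[-\delta^3,0]$, and it suffices to prove that $U\ge1/24-O(\delta)$ or $u\le-1/24+O(\delta)$.

In alternative (a), row $c$ earns 1.

In alternative (b), $x$ earns at most $-x_c$ against the pass and at most $x_c-(1-x_c)/4+O(\delta)$ against test 0. The smaller of these is at most $-1/9+O(\delta)$.

In alternative (c), $x$ earns at most $-1/8+O(\delta)$ against test $i+1$.

In alternative (d), $y_j\ge1/6$. If $j\le L$, row $j$ earns at least $y_j-y_j/4-y_j/2-O(\delta)$, where the subtracted terms bound its losses to tests 1 and $j+1$. If $j>L$, it earns at least $y_j/2-y_j/4-O(\delta)$. Both quantities are at least $1/24-O(\delta)$. □

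This game has very sparse approximate equilibria. For $K<L$, put $\frac45 4^{-j}$ on each row $j=1,\dots,K$ and the rest on row 0, and let Agent 2 pass. The gap is at most $4^{-K}+O(\delta)$. Thus, for any fixed accuracy and large $n$, a pruning of constant size contains a good solution, but solving it accurately never returns one.

Theorem 1 also applies to every method that generates pure actions and returns an accurate equilibrium of the generated subgame. To reach gap $1/25$, it must generate $n-1$ actions for each agent, whatever its initialization, oracle, and tie-breaking rule.

### 5.1 Extension to multi-step stochastic games

We amplify the regret by treating payoffs as probabilities of winning or losing immediately, as in recursive games [3]. The difficulty is that pruning later levels changes the continuation value, and with it the matrix solved at earlier levels. This is why Proposition 1 allows the losses to be rescaled.

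THEOREM 2. *Let $0<\epsilon\le1$, $n\ge4$, and $k\ge k_0=\lceil264/\epsilon^3\rceil$. There is a $k$-step zero-sum stochastic game with one decision state per level, $n$ actions per agent there, total payoff in $\{-1,0,1\}$, and value in $[-\epsilon,0]$, with the following property.*

*Suppose that, at each of $k_0$ or more levels, a pruning leaves some agent with at most $n-2$ actions. Then every exact subgame perfect equilibrium of the pruned game satisfies*

$$u\le-1+\epsilon\qquad\text{or}\qquad U\ge1-\epsilon .$$

*In particular, one of its strategies loses to a best response with probability at least $1-\epsilon$, and its gap is at least $1-2\epsilon$.*

PROOF. Put $\eta=\epsilon/2$, $\lambda=\eta/8$, and $L=N=n-2$. Take $\delta$ sufficiently small in terms of $n$, $k$, and $\eta$. In particular, require $\delta^2\le(\eta^2/16)^N$, so that (1) holds for all $r\in[\eta/2,2/\eta]$.

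At each level, the joint action $(i,j)$ ends the game with payoff 1 with probability $B^+(i,j)$, and with payoff $-1$ with probability $B^-(i,j)$. Otherwise play continues. If the game has not ended after $k$ steps, the payoff is 0.

With continuation value $z$, the stage matrix is

$$\Phi_z=z+(1-z)B^+-(1+z)B^- .$$

Its entries are nondecreasing in $z$. For $|z|<1$, it is a positive affine transformation of $M$ with $r=(1+z)/(1-z)$.

Let a profile play $(x^t,y^t)$ at level $t$, and let $w_t$ be its payoff from that level. Set $u_0=w_0=U_0=0$ and

$$u_t=\min_j\Phi_{u_{t-1}}(x^t,j),\qquad U_t=\max_i\Phi_{U_{t-1}}(i,y^t),$$

where $i$ and $j$ range over all actions. Then $u_t\le w_t\le U_t$, $u=u_k$, and $U=U_k$.

*Step 1: Regret is preserved.* Passing shows that $u_t\le u_{t-1}$.

For Agent 1, let $j$ be a most likely test under $y^t$, with probability $h$. Row $j$ wins against test $j$. It has entry $-\lambda$ against at most three tests, and entry at least $-\delta^3$ against the pass. So, for $-1\le z\le1-\eta$,

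$$\Phi_z(j,y^t)\ge z+\eta h-2(3\lambda h+\delta^3)=z+\eta h/4-2\delta^3. \tag{9}$$

By monotonicity,

$$U_t\ge\min\{U_{t-1},\,1-\eta\}-2\delta^3. \tag{10}$$

This holds for every strategy of Agent 2, so the value of the game is at least $-2k\delta^3\ge-\epsilon$. Always passing shows that the value is at most 0.

*Step 2: Proposition 1 applies.* Take a subgame perfect equilibrium of the pruned game. Suppose, for contradiction, that $u_k>-1+2\eta$ and $U_k<1-2\eta$. By Step 1, $u_t>-1+2\eta$ for all $t$. By (10) and $2k\delta^3\le\eta$, we have $U_t<1-\eta$ for all $t$.

Hence $|w_t|\le1-\eta$ for all $t$. Each $(x^t,y^t)$ is therefore an equilibrium of a pruning of $M$, with $r\in[\eta/2,2/\eta]$ and $r/(1+r)\ge\eta/2$.

*Step 3: Each incomplete level adds regret.* Alternative (a) would give $U_t=1$, so it does not occur. In alternative (d), $h\ge\eta/6$, and (9) gives $U_t\ge U_{t-1}+\eta^2/24-2\delta^3$.

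For alternatives (b) and (c), note that with $z=u_{t-1}$, every column $j$ satisfies

$$\Phi_z(x^t,j)-z\le2B^+(x^t,j)-2\eta B^-(x^t,j).$$

If $x^t_c\ge\eta^2/32$, the pass makes the right side at most $-\eta^3/16$. Otherwise use test 0 in alternative (b), or test $i+1$ in alternative (c). This test has $B^+\le\eta^2/32+O(\delta)$ and $B^-\ge\lambda/2$. The right side is then at most $-\eta^2/16+O(\delta)$.

Since $\eta\le1/2$, the difference $U_t-u_t$ grows by at least $\eta^3/16-O(\delta)$ at each incomplete level. At any other level it falls by at most $2\delta^3$. Because $k_0\ge33/\eta^3$,

$$U_k-u_k\ge33/16-O(k\delta)>2,$$

which is impossible. □

The horizon $k_0$ does not depend on $n$. So, as the next section shows, these games too have near-optimal strategies with small supports.

## 6. WHAT SMALL ABSTRACTIONS CAN ACHIEVE

The two results in this section are existence statements. Their proofs solve the original stage games.

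### 6.1 Protecting one agent

The first result combines sampling [1, 8] with the known idea of solving against an unrestricted opponent [13, 9].

THEOREM 3. *Consider a $k$-step zero-sum stochastic game, normalized as in Section 3.1, with at most $n$ actions per agent at each state. For either agent and any $\epsilon>0$, there is a pruning with at most $K=\lceil2k^2\epsilon^{-2}\ln(2n)\rceil$ actions per agent at each state that has a subgame perfect equilibrium in which that agent's strategy is $\epsilon$-optimal in the original game. For one choice of agent, this equilibrium has gap at most $1+\epsilon$.*

PROOF. By symmetry, consider Agent 1. Let $v(s)$ and $w(s)$ be the values of state $s$ in the original and pruned games. We work up from the last level and maintain two facts at level $t$: that $w(s)\ge v(s)-t\epsilon/k$, and that Agent 1's strategy guarantees $w(s)$ in the original game.

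At a state $s$ of level $t$, let $Q$ be the stage matrix on all actions, with continuation values $w$. Its entries lie in $[-1,1]$, and its value is at least $v(s)-(t-1)\epsilon/k$.

Sample $K$ rows independently from an optimal mixed row of $Q$. By Hoeffding's inequality, their average falls more than $\epsilon/k$ below the value of $Q$ against a given column with probability at most $1/(2n)$. So there is a set $I$ of at most $K$ rows whose game against all columns has value at least $v(s)-t\epsilon/k$.

Take an equilibrium $(x,y)$ of that game in which $y$ is a basic optimal solution of Agent 2's linear program. Its support $J$ has size at most $|I|$. Keep $I$ and $J$. Then $(x,y)$ is an equilibrium of $Q[I,J]$, and $x$ guarantees its value $w(s)$ against every original column. This completes the induction.

At the start state, the gap is at most $1-v+\epsilon$. Protecting Agent 2 instead gives at most $1+v+\epsilon$. One of these is at most $1+\epsilon$. □

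Theorems 2 and 3 place the threshold at gap 1, which is half the payoff range. For any fixed horizon, every constant gap above 1 is attainable with $O(\log n)$ actions. For every constant gap below 1, there is a fixed horizon at which $n-1$ actions per agent can be necessary at some state.

### 6.2 Changing the retained payoffs

PROPOSITION 2. *For every $A\in[-1,1]^{n\times n}$ with $n\ge2$, and every $0<\epsilon\le1$, there are sets $I,J$ of size $O(\epsilon^{-2}\log n)$ and a matrix $A'$, entrywise within $\epsilon$ of $A[I,J]$, whose unique equilibrium has gap at most $\epsilon$ in $A$.*

PROOF. Let $v$ be the value of $A$. By Shapley and Snow [12], there are optimal strategies $x^*,y^*$ supported within sets $I^*,J^*$ of equal size, such that $A(i,y^*)=v=A(x^*,j)$ for all $i\in I^*$ and $j\in J^*$.

Sampling $O(\epsilon^{-2}\log n)$ actions from each strategy preserves its payoff against every pure action to within $\epsilon/8$. Pad the smaller support inside $I^*$ or $J^*$, giving the new actions tiny positive probabilities. We obtain $x,y$ with supports $I,J$ of equal size and errors at most $\epsilon/4$. Their gap is at most $\epsilon/2$.

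On $I\times J$, define

$$E(i,j)=A(i,j)-A(i,y)-A(x,j)+A(x,y).$$

Then $Ey=0$ and $x^\top E=0$, and $v+E$ is entrywise within $3\epsilon/4$ of $A[I,J]$. Choose a matrix $F$ of rank $|I|-1$ with the same two null vectors. For all but finitely many $\tau$, the matrix $E+\tau F$ also has rank $|I|-1$. Take a sufficiently small such $\tau$, and put $A'=v+E+\tau F$.

The pair $(x,y)$ is an equilibrium of $A'$ with full support. By complementary slackness, every optimal strategy is a null vector of $E+\tau F$ on the appropriate side. Hence the equilibrium is unique. □

The matrix $A'$ approximates only the retained entries. It need not have small reward error in the sense of [11], where deleted actions are also compared with their prototypes. Theorem 1 shows that changes of at most $n^{-C}/2$ would not be enough.

## 7. CONCLUSIONS AND FUTURE RESEARCH

Sparse near-optimal strategies suggest that zero-sum games can be pruned heavily. We showed that this fails when both agents play an accurate equilibrium of the same pruned game. In one-step games, constant accuracy can require all but one action of each agent. In multi-step games, the gap that small prunings can guarantee has a sharp threshold at half the payoff range. Thus a sharper regret analysis cannot give pruning algorithms a worst-case compression guarantee below that threshold. Some other part of the method has to change, such as the abstract payoffs or the use of one abstraction for both agents.

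Three questions remain open. For one-step games, we place the threshold only between $1/25$ and 1. Theorem 2 uses exact equilibria and exponentially small transition probabilities, and we do not know whether it has a polynomial-precision version like Theorem 1. Finally, Theorem 3 protects an agent in one equilibrium of the pruned game. It would be useful to know whether a small pruning can always protect that agent in all of them.
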